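# A Computational Threshold for Cosparse Recovery and Gaussian Compressed Sensing under Sparse-Secret LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

A cosparse signal is determined by about as many measurements as its subspace has dimensions. Yet, in experiments with redundant random operators, pursuit algorithms fail below a fixed sampling ratio, however small that subspace is. A similar "hard phase" is conjectured in ordinary compressed sensing.

We prove that such a threshold exists for every polynomial-time decoder that reads its noiseless data with $O(\log d)$ bits per entry. We assume that learning with errors (LWE), with a $k$-sparse secret and inverse-polynomial noise, needs circuits whose size exponent is unbounded in $k$. The theorem concerns uniformly random tight frames of bounded redundancy, Gaussian measurements, and the standard Gaussian signal model, with a constant fraction of zero and of non-zero coefficients. In dimension $d$, each such decoder needs $\delta_* d$ measurements beyond the subspace dimension, whereas exhaustive search needs $O(d/\log d)$. The constant $\delta_*>0$ depends on the decoder's running-time and precision exponents. Sparse signals with Gaussian amplitudes are a special case.

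**Keywords:** Analysis, Cosparsity, Compressed Sensing, Phase Transitions, Average-Case Complexity.

## 1. Introduction

A signal model solves an inverse problem only if the measurements single out one signal of the model, and that signal can be computed. For the cosparse analysis model of Nam, Davies, Elad and Gribonval [1], the first requirement is well understood. A signal $x\in\mathbb R^d$ is $\ell$-cosparse for $\Omega\in\mathbb R^{p\times d}$ if $\Omega x$ has $\ell$ zeros. For $\Omega$ in general position, such a signal lies in a subspace of dimension $d-\ell$, and $m=2(d-\ell)$ generic measurements $y=Mx$ determine it.

What about the second requirement? In the experiments of [1, Section 6.1] with redundant random tight frames, both $\ell_1$-minimization and Greedy Analysis Pursuit failed below a sampling ratio $\delta_*$, even for very small $d-\ell$. The explanation offered there was a heuristic count of bits. That count gives a threshold which vanishes as the precision of the measurements grows. It therefore leaves room for a better algorithm that works near the uniqueness bound.

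For $\Omega=I$ this is a basic question of compressed sensing. A vector with $\rho d$ Gaussian non-zeros is determined by $\rho d+1$ Gaussian measurements, while statistical physics predicts that efficient algorithms need a linear number more [3].

We address both questions through the following topics:

1. **The threshold:** Section 2 states an unconditional reduction from sparse-secret LWE to recovery with a small linear excess of measurements. If that problem is hard, every polynomial-time decoder of logarithmic precision has a threshold $\delta_*>0$.

2. **Centring:** A true instance contains information that simple algorithms can extract, and an LWE instance must not. Section 3.2 accounts for this information by an exact change of variables around the solution of a randomly perturbed regression.

3. **Simulation:** Section 3.3 produces the centred problem from LWE samples, with small total variation error *even when the solution is revealed*. This is why the theorem applies to the usual signal distribution.

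**Related Work.** Giryes, Plan and Vershynin [2] proved that Gaussian operators with $p\ge 2d$ force a noise amplification of $e^{cd/m}$. They also asked about efficient noiseless recovery, for which they gave numerical evidence. Cosparse projection is NP-hard for worst-case operators [4].

For random instances, lower bounds are known against first-order methods [5], and against statistical queries for noiseless regression with discrete outliers [6]. The lattice-based bounds of [7] concern ill-conditioned designs, or nearly isotropic ones in a regime where the solution is not identifiable. Specially designed matrices can remove the hard phase [3, 8]. We know of no earlier reduction for independent Gaussian measurements and Gaussian amplitudes in the proportional regime.

Several of our tools are borrowed. Lifting LWE samples to Gaussian vectors comes from [9, 10], and the parity-check form of the analysis problem appears in [11]. The change of variables is that of objective perturbation [12], used here in the spirit of planting a message-passing fixed point [13]. Second-moment bounds for hidden directions follow [14].

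## 2. A Closer Look at the Recovery Problem

### 2.1. Signals and Decoders

Fix $c_0\in(0,1)$ and consider dimensions satisfying
$$d\le p\le d/c_0,\qquad c_0d\le \ell\le d-1,\qquad p-\ell\ge c_0d. \tag{1}$$
Let $\Omega$ be uniform among the $p\times d$ matrices with orthonormal columns. When $p=d$ we also allow $\Omega=I$.

The signal follows the generative model of [1, Section 2.2]. The cosupport $\Lambda$ is a uniform set of $\ell$ rows, and $x$ is a standard Gaussian vector in $\operatorname{Null}(\Omega_\Lambda)$. The matrix $M\in\mathbb R^{m\times d}$ has independent $N(0,1)$ entries, and $y=Mx$.

A *decoder* is a Boolean circuit, possibly randomized. It receives $\Omega,M,y$, rounded to the nearest multiple of $2^{-B}$, and returns $\hat x$. Without a bound on its size, recovery is easy (see Appendix A).

**Proposition 1.** *Under (1) there is $C=C(c_0)$ such that, if $m\ge d-\ell+Cd/\log d$ and $B\ge C\log d$, exhaustive search achieves $\|\hat x-x\|\le\|x\|/d$ with probability $1-o(1)$.*

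### 2.2. Learning with a Sparse Secret

In the problem $\mathrm{LWE}(k,N,\tau)$, the secret $(h_1,\dots,h_k)$ is uniform in $\{1,\dots,N\}^k$. A sample consists of a uniform array $a\in(\mathbb R/\mathbb Z)^{k\times N}$ and the number
$$\beta=a_{1,h_1}+\dots+a_{k,h_k}+\mathrm{err}\pmod 1,$$
where the error is uniform on $[-\tau,\tau]$. The task is to find the secret from independent samples.

**Assumption 2.** *For every $A$ there is $k\ge2$ such that, for all large $N$, no circuit of size $N^A$ solves $\mathrm{LWE}(k,N,N^{-A})$ with probability at least $N^{-A}$.*

This is the LWE counterpart of the usual assumption on sparse parities with noise. The best attacks known to us take time $N^{\Theta(k)}$. For suitably growing $k$, sparse-secret LWE is as hard as ordinary LWE [10]. For constant $k$ we know of no such reduction, so Assumption 2 is a separate hypothesis.

### 2.3. The Threshold

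**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $c_0,\eta\in(0,1)$ and $k\ge2$, there is $\delta>0$ such that the following holds for large $d$. Suppose that (1) holds, that*
$$m\le d-\ell+\delta d,$$
*and that a decoder of size $S$ and precision $B\ge1$ achieves $\|\hat x-x\|\le\delta\|x\|$ with probability at least $\eta$. Then a circuit of size $(SBd)^C$ solves $\mathrm{LWE}(k,\lfloor d^{1/100}\rfloor,\tau)$ with probability at least $d^{-C}$, for any given $\tau\le2^{-B}d^{-C}$.*

The exponent $C$ does not depend on $k$. We may therefore choose $A$ from the decoder's exponent, then $k$ from Assumption 2, and finally $\delta$.

**Corollary 4.** *Under Assumption 2, for all $c_0,\eta\in(0,1)$ and $a\ge1$ there is $\delta_*>0$ with the following property. If $d$ is large, (1) holds and $m\le d-\ell+\delta_*d$, then no decoder of size $d^a$ and precision $B\le a\log_2d$ achieves relative error $\delta_*$ with probability $\eta$.*

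For example, one-dimensional cosparse subspaces require a linear number of measurements at every fixed redundancy $p/d>1$. For fixed $\rho\in(0,1)$, vectors with $\rho d$ Gaussian non-zeros cannot be recovered by such decoders from $(\rho+o(1))d$ Gaussian measurements.

**Comment:** The constant $\delta$ in Theorem 3 is independent of $B$. Higher precision only lowers the noise level of the LWE problem that is solved.

## 3. Theoretical Analysis

Let $s=p-\ell$. We choose a small constant $\epsilon_0=\epsilon_0(c_0,\eta,k)$ and a multiple $n$ of $k$ such that
$$L=s+2n,\qquad \epsilon=(n/L)^{1/3}\in[\epsilon_0/2,\epsilon_0].$$
Set
$$\alpha=3\epsilon^3,\qquad \sigma=\epsilon^{-2},\qquad \delta=c_0\epsilon_0^3/8,\qquad N=\lfloor d^{1/100}\rfloor.$$
Then $\delta d\le n\le\ell/4$ and $\delta\le\epsilon^3$. A decoder may ignore measurements, so we assume $m=d-\ell+n$.

Unless stated otherwise, the constants $c,C$ and the exponents in $d^{O(1)}$ are absolute. The standard Gaussian density is $\phi$. A *procedure* is a randomized computation with $d^{O(1)}$ exact real operations, which may call the decoder. Until the last step, LWE samples have no error.

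### 3.1. From Cosparse Signals to Cosets

Let $e\in\mathbb R^L$ have independent entries with law $W=\alpha\delta_0+(1-\alpha)N(0,\sigma^2)$. Let $G\in\mathbb R^{L\times n}$ be an independent standard Gaussian matrix, and put $V=\operatorname{Range}(G)$.

**Lemma 5.** *Given the decoder of Theorem 3, there are a procedure and a set $\mathcal A$ of pairs $(e,V)$, of probability at least $c\eta^2$, with the following property. For each pair in $\mathcal A$, given the coset $e+V$, the procedure returns with probability $d^{-O(1)}$ a vector $\hat e$ with $\|\hat e-e\|\le3\delta\sigma\sqrt L$.*

The proof is in Appendix A.

### 3.2. Centring the Problem

We seek a representative $u=e+\zeta$ of the coset for which, coordinate by coordinate, $\zeta$ has mean zero given $u$.

Put $v=(1+\sigma^{-2})^{-1}$. For $u\in\mathbb R$, let $\omega(u)$ be the unique positive solution of
$$\omega=\frac{\alpha\sigma}{(1-\alpha)\sqrt v}\exp\Big(-\frac{u^2(1+\omega)^2}{2v}\Big).$$
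Define $w=\omega/(1+\omega)$, $b_1(u)=u\,\omega(u)/v$, and $b(u)=u/\sigma^2+b_1(u)$. Completing the square shows that the measure $\phi(\zeta)W(u-\zeta)e^{-b(u)\zeta}$ in the variable $\zeta$ normalizes to
$$\mu_u=(1-w)N(-u\omega,v)+w\delta_u. \tag{2}$$
This law has mean zero. Implicit differentiation gives
$$w\le C\epsilon e^{-u^2/2},\qquad |b_1|+|b_1'|+|b_1''|\le C\epsilon e^{-u^2/4}. \tag{3}$$

Functions act on vectors entrywise. Call $u\in\mathbb R^L$ *typical* if
$$\|u\|\le2\sigma\sqrt L,\qquad \sum_i e^{-u_i^2/4}\le Cn/\epsilon,\qquad \Big|\sum_i b'(u_i)\Big|\le n/1000. \tag{4}$$
For such $u$, both $\|b(u)\|^2$ and $\|b'(u)\|^2$ are at most $C\epsilon n$.

Write $\hat b=b(u)/\|b(u)\|$. The *centred model* with parameters $(u,c_*)$ has independent $\zeta_i\sim\mu_{u_i}$. It also has an independent matrix $G_\perp$, whose $n-1$ columns are independent with law $N(0,I-(1-c_*^2)\hat b\hat b^T)$.

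**Lemma 6.** *Let $\mathcal A$ have probability at least a constant $\eta_1$. For small $\epsilon$ and large $d$, there are a typical $u$ and $c_*\in[0.9,1]$ such that, in the centred model,*
$$\Pr\big[(u-\zeta,\ \operatorname{span}(\zeta,G_\perp))\in\mathcal A\big]\ge c\eta_1^2 .$$

The proof is in Appendix B.

### 3.3. Simulating the Centred Problem

Define $\varrho>0$ by $\varrho^2v=1+\epsilon^2$. In the *row model*, $\xi$ is a uniform unit vector of $\mathbb R^n$, and
$$G^0=\varrho\,\zeta\xi^T+Z(I-\xi\xi^T).$$
Here $\zeta$ is as above, $Z$ is standard Gaussian, and $\xi,\zeta,Z$ are independent. The factor $\varrho$ does not change the range of $G^0$. It gives the slightly heavier tails that the simulation needs.

**Lemma 7.** *Fix $k\ge2$ and $\eta_2>0$. For small $\epsilon$, large $d$ and typical $u$, there is random advice, independent of the LWE instance, that includes unit vectors $\xi_{j,h}\in\mathbb R^n$ for $j\le k$, $h\le N$. With $\xi=k^{-1/2}\sum_j\xi_{j,h_j}$, the following hold.*

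1. *Except with probability $\eta_2/4$, all pairwise inner products of the $\xi_{j,h}$ are at most $n^{-0.48}$ in absolute value.*
2. *A procedure using the advice and at most $L$ samples outputs $G^0$ such that $(G^0,\xi)$ is within total variation $\eta_2/4$ of the row model.*
3. *On the event in 1, given any $o\in\mathbb R^n$, one more sample yields a vector $g$ whose law dominates $c'\phi(\langle o,\xi\rangle)$ times the standard Gaussian law conditioned on $\langle g-o,\xi\rangle=0$. Here $c'=c'(k,\eta_2)>0$.*

The proof is in Appendix C.

### 3.4. Proof of Theorem 3

Lemmas 5 and 6 provide $u$, $c_*$ and a probability $\eta_2=c\eta^4$. Since $\eta_2$ does not depend on $\epsilon$, we may take $\epsilon_0$ small enough for Lemma 7.

Generate $G^0$. Apply part 3 of that lemma with $o=(G^0)^T\hat b/c_*$, and set
$$G^1=(I-\hat b\hat b^T)G^0+c_*\hat b g^T .$$
Suppose first that $(G^0,\xi)$ follows the row model and that $g$ has exactly the conditioned Gaussian law. Then $G^1\xi=\varrho\zeta$, and the restriction of $G^1$ to $\xi^\perp$ is distributed as $G_\perp$. With $e=u-\zeta$, we therefore have $(e,\operatorname{Range}G^1)\in\mathcal A$ with probability at least $\eta_2$.

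Two further events have probability $1-o(1)$. The singular values of $G^1$ are at least $\sqrt L/2$, because $n/L$ is small. Also $|\langle o,\xi\rangle|\le\sqrt{\log d}$, because this variable is centred and has bounded variance.

Parts 1 and 2 of Lemma 7 cost at most $\eta_2/2$ in probability, and part 3 costs a factor $d^{-O(1)}$. Thus, in the actual run, the procedure of Lemma 5 applied to $u+\operatorname{Range}G^1$ succeeds with probability $d^{-O(1)}$. In that case
$$\hat\xi=\varrho\,(G^1)^\dagger(u-\hat e)\quad\text{satisfies}\quad\|\hat\xi-\xi\|\le12\delta\sigma\le12\epsilon .$$
For $\epsilon<1/(40\sqrt k)$, the index maximizing $\langle\hat\xi,\xi_{j,h}\rangle$ is $h=h_j$ for every $j$. This is the secret.

*Errors and finite precision.* At each stage we may discard an event of probability $o(1)$ under the law considered there. We use this to require two properties of a successful run.

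- The entries of $\Omega,M,y$ lie at least $2^{-B}d^{-3}$ from a rounding boundary. Each random entry has a symmetric unimodal law, so it violates this with probability $O(d^{-3})$.
- All matrices used, and all pseudo-inverses taken, have norm $d^{O(1)}$. The matrices inverted are $G^1$, the Gram matrices of the lists $(\xi_{j,h})_h$, and the Gaussian matrices of Appendix A.

The reduction uses only products, pseudo-inverses, square roots and the discrete Gaussian lifts of Appendix C.2. An error $\tau$ in the samples moves the cosets in these lifts by $d^{O(1)}\tau$. It changes their sampling probabilities by at most the same order.

Hence the exact and erroneous runs can be coupled so that, outside an event of probability $d^{O(1)}\tau$, the decoder's real inputs differ by $d^{O(1)}\tau$. Arithmetic with $O(B+\log d)$ bits has a similar effect. For $\tau\le2^{-B}d^{-C}$ with $C$ large, the rounded inputs coincide.

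Finally, the advice and the internal randomness are independent of the LWE instance. Fixing them by averaging gives the circuit. $\square$

## 4. Conclusions and Further Work

Under sparse-secret LWE, the threshold seen in [1] is not peculiar to the two algorithms tested there. Every polynomial-time decoder of logarithmic precision has one, although the data determine the signal well below it. The same argument gives a hard phase, in this sense, for Gaussian compressed sensing.

Three questions remain open:

1. Is there a single $\delta_*$ for all polynomial exponents? Ours depends on the exponent.
2. Is the true threshold the one predicted by message passing? We give no useful numerical value.
3. What happens in exact arithmetic? Lattice reduction breaks LWE with sufficiently small noise, so our argument gives no evidence there.

## Appendix A. Proof of Lemma 5 and Proposition 1

**Parity-check form.** Put $q=p-d$ and $r=q+m=s+n$. For a rectangular matrix, $\operatorname{vol}$ denotes the product of its singular values.

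We may generate $\Omega$ as a uniform orthonormal basis of $\operatorname{Null}(H)$, with $H$ a $q\times p$ Gaussian matrix, and put $M=M'\Omega$ with $M'$ Gaussian. In the case $\Omega=I$, we simply keep the identity as the basis.

Let $f=\Omega x/\|x\|$. This is a uniform unit vector supported on $\Lambda^c$, and $\|x\|\sim\chi_{d-\ell}$ independently. By the coarea formula, given $f$, the rows of $H$ are standard Gaussian in $f^\perp$, reweighted by a density
$$w_1\propto\operatorname{vol}(H_{\Lambda^c}),$$
where the subscript selects columns.

A Gaussian volume is a product of independent $\chi_j$ variables, and $\mathbb E\chi_j^2/(\mathbb E\chi_j)^2\le1+1/j$. Hence $\mathbb Ew_1^2\le s$.

We also write $M'=O\binom{\nu^T}{M_0}$ with $O$ uniform orthogonal. The $m-1$ rows of $M_0$ are Gaussian in $f^\perp$, and $\nu$ is $\chi_mf$ plus a Gaussian vector in $f^\perp$.

**Proof of Lemma 5.** We start from an intermediate instance $(A,Ae')$. Here $A$ is an $r\times(s+4n)$ Gaussian matrix, and $e'$ has exactly $s$ non-zeros, uniformly placed, with law $N(0,\sigma^2)$. Perform the following steps.

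1. Rotate the rows so that only the first row, $\nu_0$, has a non-zero product with $e'$, and this product is positive. Resample the other rows from the Gaussian law on $(e')^\perp$ conditioned on their span $F$. This amounts to multiplying an orthonormal basis of $F$ by an independent bi-invariant random matrix.
2. Append Gaussian columns up to a total of $p$, and permute the columns at random. Let $f$ be the normalized vector $e'$, padded and permuted accordingly.
3. Use $q$ of the resampled rows as $H$ and the others as $M_0$. Put $\nu=\sqrt{m/r}\,\nu_0+\sqrt{1-m/r}\,g$ with a fresh Gaussian vector $g$.
4. Form $\Omega$ and $M$ as above. Let $y$ be $Y$ times the first column of $O$, with $Y$ uniform on $[0,d^2]$.

The output is consistent with $x=Y\Omega^Tf/\langle\nu,f\rangle$. Up to mass $o(1)$, it acquires the law of Section 2.1 after reweighting by $w_1w_2w_3$. The factor $w_2$ corrects the law of $\langle\nu,f\rangle$ to $\chi_m$, and $w_3$ corrects the conditional law of $Y$.

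In total variation, $\chi_m-\sqrt m$ approaches $N(0,1/2)$, while $\langle\nu,f\rangle-\sqrt m$ approaches $N(0,1-m/(2r))$. The ratio of these Gaussian densities is at most $\sqrt2$. So, outside reweighted mass $o(1)$,
$$w_1\le d^2,\qquad w_2\le2,\qquad w_3\le d^2. \tag{5}$$

We claim that $\bar w=\mathbb E[w_1\mid A,e']$ has second moment bounded by an absolute constant. Let $\Pi$ be a uniform $q$-frame among the vectors that are supported on the support of $e'$ and orthogonal to $e'$. Rotation invariance gives $w_1\propto\mathbb E_\Pi|\det H\Pi|$, and then
$$\bar w\propto\mathbb E_\Pi\operatorname{vol}(P_F\Pi).$$
By Jensen's inequality it suffices to treat a fixed $\Pi$.

Inside $(e')^\perp$, write $F^\perp$ as the span of a Gaussian matrix $X$ with $3n$ columns. Then
$$\operatorname{vol}(P_{\Pi^\perp}X)=\operatorname{vol}(P_F\Pi)\operatorname{vol}(X),$$
and the two factors on the right are independent. The left side is a product of $3n$ independent $\chi_j$ with $j\ge m>n$. Its second moment is at most $(1+1/n)^{3n}$ times its squared mean, which proves the claim.

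Let $T(A,e')$ be the conditional expectation of $w_1w_2w_3$ times the indicator that the decoder succeeds and (5) holds. Then $\mathbb ET\ge\eta/2$ and $T\le2\bar w$. By the Paley–Zygmund inequality, $T\ge\eta/4$ with probability at least $c\eta^2$. On such instances, (5) shows that the unweighted procedure succeeds with probability $d^{-O(1)}$.

Since $\|e'\|=(1+o(1))\sigma\sqrt s$ with high probability, rescaling $\Omega\hat x$ to norm $\sigma\sqrt s$ approximates $e'$ within $3\delta\sigma\sqrt L$.

Finally, given $e+V$, draw a Gaussian matrix conditioned on having null space $V$. It has $L-n=r$ rows, and its product with $e$ is known. With probability $1-o(1)$, the vector $e$ has between $s-2n$ and $s$ non-zeros.

Append $2n$ Gaussian columns, give a guessed number of them fresh $N(0,\sigma^2)$ coefficients, and permute. With probability $1/(2n+1)$ the guess makes the total number of non-zeros $s$, and we obtain an intermediate instance. Averaging over the appended variables gives the set $\mathcal A$. $\square$

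**Proof of Proposition 1.** Constants here depend on $c_0$, and $r=p-d+m$. We may assume $m\le d$.

Ignore $w_1$ for the moment, and let $A_0=\binom H{M_0}$. With exponentially high probability $\|A_0\|\le C\sqrt d$. The projections onto $f^\perp$ of $s$-sparse vectors lie in at most $2^p$ subspaces of dimension at most $s$.

Nets of mesh $c/d$ and the Gaussian small-ball bound show that $\|A_0z\|\ge d^{-1/2}\|z\|$ on all these subspaces, except with probability $C^dd^{-(r-1-s)}$. This is exponentially small under the hypothesis on $m$. It remains so after reweighting by $w_1$.

Now search for $x'$ and $\Lambda'$, with $\|x'\|\le d$ and $|\Lambda'|=\ell$, that satisfy the rounded equations $\Omega_{\Lambda'}x'=0$ and $Mx'=y$ within $2^{-B}d^3$. The true pair qualifies. The bound above shows that the component of $\Omega x'$ orthogonal to $f$ has norm at most $2^{-B}d^{O(1)}$. The row $\nu$ fixes the component along $f$ to the same accuracy. Since $\|x\|\ge1/d$ with high probability, the result follows. $\square$

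## Appendix B. Proof of Lemma 6

For $\|\xi\|\le1$, put
$$u=e+G\xi,\qquad D=\operatorname{diag}b'(u),\qquad K(\xi)=G^Tb(u)/n .$$

**A uniform estimate.** Let $\mathcal G$ be the event that, for all such $\xi$, the vector $u$ is typical and
$$\|G^TDG\|\le n/100,\qquad\|K(\xi)\|\le1/100. \tag{6}$$
We claim that $\Pr(\mathcal G^c)\le e^{-cn/\sqrt\epsilon}$.

Outside an event of this probability, $\|G\|\le2\sqrt L$, $\|e\|\le1.5\sigma\sqrt L$, and every set of $n$ rows of $G$ has squared operator norm at most $n/\sqrt\epsilon$. The last bound uses $\binom Ln\le(C/\epsilon^3)^n$. In particular, the linear part of $b$ contributes at most $4\epsilon n$ to $\|G^TDG\|$.

By (3) and integration by parts, uniformly in $z\in\mathbb R$ and for $j\ge1$,
$$|\mathbb Eb_1'(e_i+z)|\le C\epsilon^4,\qquad \mathbb Ee^{-(e_i+z)^2/4}\le C\epsilon^2,\qquad\mathbb E|b_1'(e_i+z)|^j\le C\epsilon^2(C\epsilon)^j .$$
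Fix $\xi$ and a unit vector $\theta$. By Bernstein's inequality, except with probability $e^{-cn/\epsilon}$, both
$$\sum_ib_1'(u_i)\langle G_i,\theta\rangle^2\qquad\text{and}\qquad\sum_ib_1'(u_i)$$
are at most $n/10^4$ in absolute value, and $\sum_ie^{-u_i^2/4}\le Cn/\epsilon$. Take a union bound over a $1/4$-net for $\theta$ and an $\epsilon^5$-net for $\xi$.

Moving $\xi$ off the net changes $u$ by a vector of norm at most $2\epsilon^5\sqrt L$. This is harmless in (4). For the matrix $G^TDG$, the coordinates that move by at most $\epsilon^3$ contribute at most $C\epsilon^4\|G\|^2\le C\epsilon n$. Fewer than $n$ coordinates move further, and they contribute at most $C\sqrt\epsilon\,n$. Hence $\|G^TDG\|\le n/200$ throughout the ball.

Given $e$, the norm $\|K(0)\|$ is distributed as $\|b(e)\|\chi_n/n$. For typical $e$ it is at most $1/200$, except with probability $e^{-cn/\epsilon}$. The derivative of $K$ is $G^TDG/n$, so the claim follows.

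**Change of variables.** For $z=\lambda\xi$ with $\|\xi\|=1$ and $\lambda\in[1/2,2]$, define
$$\Psi(z)=z+K(\xi)/\lambda .$$
Its derivative is
$$\Psi'(z)=I+\lambda^{-2}\big[n^{-1}G^TDG(I-\xi\xi^T)-K\xi^T\big].$$
Let $\mathbb M$ be the measure on $(G,e,z)$ obtained by multiplying the law of $(G,e)$ by
$$(n/2\pi)^{n/2}e^{-n\|\Psi(z)\|^2/2}\,|\det\Psi'(z)|\,dz. \tag{7}$$

On $\mathcal G$, the map $\Psi-\mathrm{id}$ is a contraction bounded by $1/50$. So $\Psi$ is injective, and its image contains the shell of radii $0.9$ and $1.1$. Therefore (7) integrates to $1-o(1)$.

In general, the integral is at most
$$\big[C(\|G\|^2+\|e\|^2/\sigma^2+L)/n\big]^n,$$
whose second moment is at most $(C/\epsilon^3)^{2n}$. By Cauchy–Schwarz, $\mathbb M(\mathcal G^c)=o(1)$.

Thus the $(G,e)$-marginal of $\mathbb M$ is within $o(1)$ of the original law. Let $\mathcal H$ denote the event (6) at the sampled $\xi$. By averaging, there are a typical $u$, with $b(u)\ne0$, and a value $\lambda$ such that
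$$\mathbb M(\mathcal A\cap\mathcal H\mid u,\lambda)\ge\eta_1/2. \tag{8}$$

**The conditional law.** Put $\zeta=G\xi$, let $G_\perp$ be the restriction of $G$ to $\xi^\perp$, and abbreviate $b=b(u)$. Then
$$\frac n2\|\Psi\|^2=\frac{n\lambda^2}2+\langle b,\zeta\rangle+\frac{\langle b,\zeta\rangle^2+\|G_\perp^Tb\|^2}{2n\lambda^2}.$$
Consider the centred model with $c_*^{-2}=1+\|b\|^2/(n\lambda^2)$. By (2), the conditional law in (8) has density proportional to
$$R=e^{-\langle b,\zeta\rangle^2/(2n\lambda^2)}\,|\det\Psi'|$$
with respect to this model. All expectations below refer to the centred model.

Let $\psi$ be a smooth function with bounded derivative that equals $\log(1+t)$ for $|t|\le1/2$. Put
$$X=\operatorname{tr}\psi\big(G_\perp^TDG_\perp/(n\lambda^2)\big).$$
On $\mathcal H$ we have $\|\Psi'-I\|\le0.08$, and $e^X$ is the principal minor of $\Psi'$ on $\xi^\perp$. Thus $|\det\Psi'|$ lies between $e^X/2$ and $2e^X$.

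For a standard Gaussian argument, the Maurey–Pisier inequality [15] states that
$$\mathbb Ee^{t(X-\mathbb EX)}\le\mathbb Ee^{\pi^2t^2\|\nabla X\|^2/8}.$$
Here $\|\nabla X\|^2\le C\|DG_\perp\|_F^2/n^2$. This is a Gaussian quadratic form with mean $O(\epsilon)$ and coefficients $O(n^{-2})$. Hence $\mathbb Ee^{\pm2(X-\mathbb EX)}\le C$, and
$$\mathbb E[R^21_{\mathcal H}]\le Ce^{2\mathbb EX}.$$

Next, $\mathcal H$ has probability at least $0.9$. This follows from three bounds, which use $\|D\|\le C\epsilon$ and $\operatorname{tr}D^2\le C\epsilon n$.

- Bernstein's inequality and a $1/4$-net give $\|G_\perp^TDG_\perp\|\le n/300$ with high probability.
- The variable $\zeta^TD\zeta$ has mean $\operatorname{tr}D+O(\epsilon n)$ and variance $O(n)$.
- Both $\mathbb E\|G_\perp^TD\zeta\|^2$ and $\mathbb E\|G^Tb\|^2$ are at most $C\epsilon n^2$.

Since the $\zeta_i$ are centred, we also have $\mathbb E\langle b,\zeta\rangle^2\le C\epsilon n$. Together with the concentration of $X$, these facts give $\mathbb ER\ge ce^{\mathbb EX}$. Cauchy–Schwarz applied to (8) now yields $\Pr(\mathcal A)\ge c\eta_1^2$. $\square$

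## Appendix C. Proof of Lemma 7

### C.1. Hidden Directions

For a centred law $\nu$ on $\mathbb R^q$, define its *cost* as the smaller of $\chi^2(\nu\,\|\,N(0,I))$ and $1+R^4$, where $R$ is the supremum of the norm on its support.

**Lemma 8.** *For each $q$ and $\eta'>0$ there is $\theta>0$ such that the following holds for large $n$. Let $U$ be a uniform orthonormal $q$-frame in $\mathbb R^n$. Given $U$, take independent rows whose coordinates along $U$ have centred laws $\nu_i$, and whose remaining coordinates are independent standard Gaussians. Suppose the total cost is at most $\theta n$.*

*(a) The joint law of the rows is within total variation $\eta'$ of the standard Gaussian law.*

*(b) If $q=1$, two independent draws $U,U'$ from the conditional law of $U$ given the rows satisfy $\Pr(|\langle U,U'\rangle|>t)\le Ce^{-nt^2/8}$.*

*Proof.* Let $g_\nu(x)=\sum_jx^j\|\nu^{(j)}\|^2$, where $\nu^{(j)}$ is the degree-$j$ Hermite component of $\nu$. The term of degree one vanishes. We claim that
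$$g_\nu(x)\le(1-x^2)^{-C_q\operatorname{cost}(\nu)}\qquad(0\le x<1).$$
For the first kind of cost, $g_\nu(x)\le1+x^2\chi^2$. For the second, Mehler's formula gives $g_\nu(x)\le(1-x^2)^{-q/2}e^{R^2x}$. This suffices for $x\ge x_0=1/(2+R^2)$. For smaller $x$, use $g_\nu(x)-1\le(x/x_0)^2g_\nu(x_0)$.

Let $\mathcal L$ be the likelihood ratio of the rows, and let $\mathbb E_0$ denote Gaussian expectation. With $O=U^TU'$ for independent uniform frames,
$$\mathbb E_0\mathcal L^2\le\mathbb E\prod_ig_{\nu_i}(\|O\|)\le\mathbb E\det(I-O^TO)^{-C_q\theta n}.$$
The determinant is a product of independent $\mathrm{Beta}\big(\tfrac{n-q-i+1}2,\tfrac q2\big)$ variables, $1\le i\le q$. So the right side tends to $(1-2C_q\theta)^{-q^2/2}$, which proves (a).

For $q=1$ and small $\theta$, the same calculation gives
$$\mathbb E_0\big[\mathcal L^2\,\mathbb E(\cosh(\lambda\langle U,U'\rangle)\mid\text{rows})\big]\le Ce^{\lambda^2/n}.$$
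Taking $\lambda=nt/2$ and applying Cauchy–Schwarz proves (b).

If some $\nu_i$ are singular, apply Ornstein–Uhlenbeck noise to the rows and let it tend to zero. The left sides above are nonnegative combinations of the squared $L^2$ norms of $\mathcal L\,\mathbb E[U^{\otimes j}\mid\text{rows}]$. They are therefore lower semicontinuous, and the bounds persist. $\square$

### C.2. Turning a Sample into a Row

Split $\mathbb R^n$ into $k$ orthogonal blocks of equal dimension. In block $j$, take a list of unit vectors $\xi_{j,h}$ whose Gram matrix satisfies $\Gamma_j\succeq I/2$. Given offsets $o_{j,h}$, put $t=k^{-1/2}\sum_jo_{j,h_j}$.

Draw a period $P$ from a continuous density $\pi$ on $\mathbb R$ supported in $[P_0,2P_0]$. Let $\varphi$ be the $N(0,1/2)$ density, and define
$$\psi_P(z)=\Big(2P\sum_{i\in\mathbb Z}\varphi(z+iP)\Big)^{-1}.$$
As $P_0\to0$, this function tends uniformly to $1/2$. We assume $1/3\le\psi_P\le2/3$.

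From a sample $(a,\beta)$, form the residues
$$Pa_{j,h}+o_{j,h}-1_{\{j=1\}}P\beta\pmod P.$$
They are uniform, subject only to the $k$ secret residues summing to $\sqrt k\,t$. Now proceed as follows.

1. In block $j$, draw $z''\sim N(0,\Gamma_j-I/2)$.
2. *Keep* each coordinate independently with probability $1/2$. For a kept coordinate, draw $z'$ with weights proportional to $\varphi$ among the points for which $z'+z''$ has the prescribed residue. Otherwise draw $z'$ from the density $2\varphi(1-\psi_P)$.
3. Draw a standard Gaussian row $g$ conditioned on $\langle g,\xi_{j,h}\rangle=z'_{j,h}+z''_{j,h}$ for all $j,h$.

With independent uniform residues, all these variables would be exactly Gaussian. The constraint on the residues matters only when all $k$ secret coordinates are kept. Write $z_j=\langle g,\xi_{j,h_j}\rangle$ and $\bar z=k^{-1/2}\sum_jz_j$. The law relative to the Gaussian one is therefore
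$$1+\prod_j\psi_P(z'_{j,h_j})\Big[P\sum_{i\in\mathbb Z}\delta_0\big(\sqrt k(\bar z-t)-iP\big)-1\Big]. \tag{9}$$
Retaining only the term $i=0$, with $o_{j,h}=\langle o,\xi_{j,h}\rangle$, proves part 3 of Lemma 7.

Let $\mathcal O_t$ be the law of $z=(z_1,\dots,z_k)$. It is obtained from (9) by replacing $\psi_P(z'_{j,h_j})$ with $\mathbb E\psi_P((z_j+Y)/2)$, where $Y\sim N(0,1)$, and averaging over $P$. It does not depend on the lists. It is centred, invariant under permutations, and has two parts.

- *The singular part* lies on $\bar z=t$ and has mass $m_t\ge3^{-k}P_0\phi(t)/\sqrt k$. Its conditional density relative to the Gaussian law on that hyperplane tends uniformly to $1$ as $P_0\to0$.
- *The remaining part* has a bounded density relative to $N(0,I_k)$, jointly continuous in $(z,t)$. Indeed, the term $i\ne0$ averages to a bounded continuous multiple of $P_i\pi(P_i)/|i|$, where $P_i=\sqrt k(\bar z-t)/i$. Only a dyadic range of $i$ contributes.

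So the law of $\bar z$ under $\mathcal O_t$ is $m_t\delta_t+f_t\phi$, with $f_t(x)$ bounded and jointly continuous.

### C.3. Splitting the Target Law

Choose $\gamma>0$ small in terms of $k$ and $\eta_2$. Choose $P_0$ so that the conditional law of the singular part has $\chi^2$-divergence at most $\gamma$ from the Gaussian law on its hyperplane. Choose $R$ so that $(1+|2u|^5)e^{-u^2/4}\le\gamma$ for $|u|>R$. Constants $C_2$ may depend on these choices, but not on $\epsilon$.

Fix one coordinate $u$ and put $t=\varrho u$. We need $\bar z$ to have the law
$$\tilde\mu=(1-w)N(-t\omega,1+\epsilon^2)+w\delta_t .$$

For $z\sim N(0,I_k)$, define $(\mathcal Tg)(x)=\mathbb E[g(z_1)\mid\bar z=x]$. This operator maps $e^{(k-1)\lambda^2/2}e^{\mathrm i\lambda\sqrt kz}$ to $e^{\mathrm i\lambda x}$.

For $|u|\le R$ there is a function $g_t$ with $|g_t|\le C_2$ such that
$$\mathcal Tg_t\ge f_t,\qquad\int(\mathcal Tg_t-f_t)(1+|x|^5)\phi\le\gamma m_t .$$
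To construct it, raise $f_t$ continuously to a constant outside a large interval, convolve with a narrow Fejér kernel, and add a small constant. The result is a constant plus a function with bounded, compactly supported Fourier transform, on which $\mathcal T$ can be inverted. Equicontinuity makes the bounds uniform in $|t|\le2R$.

Now define
$$(\theta,\mathcal R_0)=\begin{cases}\big(w/m_t,\ (w/m_t)(\mathcal Tg_t-f_t)\phi\big),&|u|\le R,\\ (0,\ w\delta_t),&|u|>R.\end{cases}$$
In both cases $J=\int(1+|x|^5)\,d\mathcal R_0\le C\gamma\epsilon e^{-u^2/4}$. Since $\int x\sin x\,\phi=e^{-1/2}$, there is $|\lambda|\le e^{1/2}<2$ for which the positive measure
$$\mathcal R=\mathcal R_0+J(2+\lambda\sin x)\phi$$
is centred. Put
$$\tilde\rho=(1-w)N(-\sqrt k\,t\omega,\ 1+k\epsilon^2)-\big[\theta g_t+J(2+\lambda e^{(k-1)/2}\sin\sqrt kz)\big]\phi .$$

The first term is at least $c\phi$, because $|t\omega|\le C\epsilon$ and the density of $N(\mu,1+\Delta)$ is at least $(1+\Delta)^{-1/2}e^{-\mu^2/(2\Delta)}\phi$. The bracket is at most $C_2\epsilon e^{-u^2/4}$ in absolute value. So, for small $\epsilon$,
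$$\tilde\rho\ge c\phi,\qquad\|\tilde\rho/\phi-1\|_{L^2(\phi)}^2\le C_2(\epsilon^4+\epsilon^2e^{-u^2/2}). \tag{10}$$

We draw $z\in\mathbb R^k$ from a mixture of three types.

- **LWE**, with weight $\theta$: draw $z\sim\mathcal O_t$.
- **Smooth**, with weight $\tilde\rho(\mathbb R)$: one uniformly chosen coordinate has the normalized law $\tilde\rho$, and the others are independent $N(0,1)$.
- **Two-point**, with weight $\mathcal R(\mathbb R)$: one uniformly chosen coordinate is $\sqrt k$ times a draw from the normalized $\mathcal R$, and the others are zero.

By construction, the three measures for $\bar z$ add up to $\tilde\mu$, so the weights add up to one. Since $\tilde\mu$, $\mathcal O_t$ and $\mathcal R$ are centred, so is $\tilde\rho$.

We refine the third type by writing $\mathcal R$ as a mixture of centred laws on pairs $\{x,-x'\}$, with $x,x'>0$. The mixing measure is
$$(x+x')\,\mathcal R(dx)\,\mathcal R(-dx')\Big/\int x_+\,d\mathcal R .$$
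The denominator is at least $cJ$. Hence the integral of $1+x^4+x'^4$ against this measure is at most $CJ$.

Summing over the coordinates of a typical vector $u$, (4) gives
$$\sum_iw_i\le Cn,\qquad\sum_iJ_i\le C\gamma n,\qquad\sum_i(\epsilon^4+\epsilon^2e^{-u_i^2/2})\le C\epsilon n. \tag{11}$$

### C.4. The Construction

**The advice.** Independently for each row, draw its type, including the chosen coordinate and pair. In each block $j$, draw a uniform unit vector $\xi_j$. Generate the smooth and two-point rows with the prescribed coordinates along $\xi_1,\dots,\xi_k$, and with standard Gaussian coordinates elsewhere. Given the types, the blocks are independent.

Now discard $\xi_j$. Draw $\xi_{j,1},\dots,\xi_{j,N}$ independently from its conditional law given the types and these rows. For *every* secret, the rows and $(\xi_{1,h_1},\dots,\xi_{k,h_k})$ then have the original joint law.

Generate the LWE rows as in C.2, with all offsets for row $i$ equal to $\varrho u_i/\sqrt k$. Finally, apply one uniform rotation to all rows and lists. This defines $G^0$.

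**Proof of part 1.** By (10) and (11), the expected total cost in each block is at most $(C_k\gamma+C_2\epsilon)n$. Choose $\gamma$ small, and then $\epsilon$. By Markov's inequality, Lemma 8(b) applies in all blocks except with probability $\eta_2/20$ over the types. A union bound over pairs of list vectors proves part 1.

**Removing the dependence on the lists.** Call an LWE row *ideal* if, given $z\sim\mathcal O_t$, it is standard Gaussian orthogonally to the $k$ secret vectors. We show that the actual rows can be replaced by ideal ones at total variation cost $o(1)$.

Under the Gaussian reference law of C.2, the variables $Y_j=2z'_{j,h_j}-z_j$ are standard Gaussian and independent of $z$. Their covariance with the row is
$$\nu_j=\sum_h(\Gamma_j^{-1}-I)_{h,h_j}\,\xi_{j,h},$$
which is orthogonal to $\xi_{j,h_j}$. On the event in part 1, the coefficients in this sum have $\ell_1$-norm at most $2Nn^{-0.48}\le n^{-0.46}$. Off that event, substitute ideal rows for the purposes of the analysis, and put $\nu_j=0$.

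Condition on the types, the advice rows and the secret vectors. For each LWE row, condition also on $z$, on $P$, and on whether all secret coordinates were kept. The law of these last variables does not depend on the lists. By (9), the conditional density of $Y$ relative to the Gaussian law is at most $C_k$.

The second-moment calculation of Lemma 8, now retaining the term of degree one, gives
$$1+\chi^2(\text{actual}\,\|\,\text{ideal})\le\mathbb E\big(1+C_k\max_j|\langle\nu_j,\nu_j'\rangle|\big)^L .$$
Here $\nu'$ is built from an independent redraw of the non-secret list vectors.

We always have $|\langle\nu_j,\nu_j'\rangle|\le n^{-0.92}$. If all inner products between old and redrawn vectors are at most $n^{-0.1}$ in absolute value, the bound improves to $n^{-1.02}$. By Lemma 8(b), this condition fails with probability at most $e^{-c_kn^{0.8}}$. So, averaged over the conditioning, the right side is at most
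$$1+o(1)+e^{O(n^{0.08})-c_kn^{0.8}}=1+o(1).$$

**Hiding the frame.** With ideal rows and after the rotation, the secret vectors form a uniform orthonormal $k$-frame. Given this frame, the rows are independent, and their coordinates in it follow the mixtures of C.3. In particular, $(\xi,G^0\xi)$ has exactly the law prescribed by the row model.

Condition on $\xi$, on $G^0\xi$, and on which rows are of two-point type. The other $k-1$ directions of the frame are uniform in $\xi^\perp$. Permutation invariance makes each row's coordinates along them centred. Their costs are bounded as follows.

- A two-point row costs at most $1+k^2\bar z^4$. The expected total is at most $C_k\sum_iJ_i$.
- Any other row with $\bar z=t$ comes from the singular part of $\mathcal O_t$, and costs at most $\gamma$. The expected total is at most $\gamma\sum_iw_i$.
- The remaining part of a row's law has a density $F\ge c$ relative to $N(0,I_k)$. Its contribution to the expected cost is at most
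$$\mathbb E_0\frac{\operatorname{Var}_0(F\mid\bar z)}{\mathbb E_0(F\mid\bar z)}\le C\|F-1\|_{L^2}^2\le C_2(\epsilon^4+\epsilon^2e^{-u_i^2/2}).$$

By (11), the expected total cost is at most $(C_k\gamma+C_2\epsilon)n$. Markov's inequality and Lemma 8(a), applied in $\xi^\perp$ with $q=k-1$, put the ideal pair $(G^0,\xi)$ within $\eta_2/10$ of the row model. Adding the earlier errors proves part 2. $\square$
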